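# Sparse random Hamiltonians are hard to certify with sums of squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum computer can efficiently prepare low-energy states of a sum of $m$ random Pauli strings on $n$ qubits, for suitable polynomial $m$. Such a state bounds the ground energy from above. The standard way to bound it from below, for a given instance, is to write the shifted Hamiltonian as a sum of squares.

This paper determines the cost of such certificates. We normalize the Hamiltonian so that its ground energy is typically at least $-2-o(1)$ when $m\gg n^2$. Fix $\delta\in(0,1]$, and let $n\le m<s\le 2^{\delta^2n/200}$. With high probability, the best bound certifiable with $s$ Pauli strings is $-(m\log m/\log s)^{1/4}$, up to a factor $O_\delta(m^{\delta})$. The strings may be chosen after seeing the instance. In particular, when $m=\lceil n^\alpha\rceil$ with fixed $\alpha>1$, certifying any constant bound takes $2^{\Omega(n)}$ strings. We also show that level $d$ of the hierarchy generated by the Hamiltonian's terms has value $-(m/d)^{1/4}$, up to a factor $O(\log^{1/4}m)$, provided $d\log m\le m/2$ and $d\log^2m\le n/4$. The lower bounds come from an explicit pseudo-state, obtained by truncating a divergent expansion of the resolvent.

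## I. Introduction

How do we know that a low-energy state is low? Measuring its energy shows that the ground energy is at most the measured value. To conclude that the state is nearly optimal, we must also exclude every state of much lower energy. The general-purpose tool for this second task is the noncommutative sum-of-squares (SOS) method [3, 4]. One picks a list of operators and solves a semidefinite program to write $H+\lambda I$ as a sum of Hermitian squares of their linear combinations.

The Pauli string ensemble of Chen, Dalzell, Berta, Brandão, and Tropp [1] is a good place to compare the two tasks, because the first is well understood there. The spectrum is nearly semicircular, so phase estimation on the maximally mixed state often lands near the lower edge. Ding, King, and Schuster [2] have since shown that many thermal and dynamical quantities of the model can even be computed classically.

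These guarantees concern a typical draw. They give the holder of a particular instance no proof that it lacks an eigenvalue far below the edge. Such an eigenvalue could have weight $2^{-n}$ in the maximally mixed state, and sampling would miss it. This leads to a question that, to our knowledge, has not been considered.

> *Can the ground energy of a sparse random Hamiltonian be certified as easily as it can be approached?*

For SOS certificates the answer is no. With $m=\lceil n^\alpha\rceil$ terms and $\alpha>1$, a certificate of any constant lower bound typically involves exponentially many Pauli strings. We also find the tradeoff between size and accuracy, up to an arbitrarily small power of $m$.

After a review of related models (Section I.A), we state the results in Section II and describe the construction in Section III. Section IV presents the random matrix estimate behind it, and Section V discusses open questions. The appendices contain the proofs.

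### A. Related models

Certification has been studied for several neighboring ensembles.

- **The Sachdev–Ye–Kitaev model.** Hastings and O'Donnell [5] proved that degree-6 SOS certifies the ground energy of the quartic model within a constant factor, while degree 4 fails. Their pseudo-state is an affine function of the Hamiltonian. Ours is a polynomial of growing degree.

- **Random few-body Pauli models.** For fixed locality $k$, Kocurek and Nirkhe [6] gave spectral certificates and high-degree SOS lower bounds by extending the theory of random $k$-XOR. Their lower bound gives each term a pseudo-expectation of about $3^{-k}$. This quantity is exponentially small for strings of weight $\Theta(n)$, so a different mechanism is needed here.

- **General anticommutation graphs.** A combination of Pauli strings with a unit coefficient vector has norm at most $\sqrt{\vartheta}$, where $\vartheta$ is the Lovász number of the anticommutation graph [5]. A uniformly random graph on $m$ vertices has $\vartheta=\Theta(\sqrt m)$ [7], which gives a bound of order $m^{1/4}$. Our results show that, for $n\le m\le\mathrm{poly}(n)$, no SOS certificate of polynomial size improves this exponent.

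## II. Main results

The Pauli string ensemble [1] is

$$
H:=\frac1{\sqrt m}\sum_{j=1}^m r_j\sigma_j,
$$

where the $\sigma_j$ are independent and uniform in $\{I,\sigma^x,\sigma^y,\sigma^z\}^{\otimes n}$ and the $r_j$ are independent uniform signs. With high probability, $\lambda_{\min}(H)\ge-2-o(1)$ when $m\gg n^2$. This follows from [8, Theorem 1.1], which improves the condition $m\gg n^3$ of [1]. We use this fact only to interpret our results.

**Definition II.1.** A *certificate* of the bound $H\succeq-\lambda I$ is a matrix identity

$$
H+\lambda I=\sum_a F_a^\dagger F_a. \tag{1}
$$

Its *size* is the number of distinct Pauli strings that occur in the matrices $F_a$. It has *level* $d$ if each $F_a$ is a linear combination of products of at most $d$ of the terms $\sigma_j$. We write $\lambda_{\rm size}(s)$ for the infimum of $\lambda$ over certificates of size at most $s$, and $\lambda_{\rm level}(d)$ for the infimum over certificates of level $d$.

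The size is the dimension of the Gram matrix in the corresponding semidefinite program. Throughout, logarithms have base 2, and $c,C$ denote positive absolute constants that may change between occurrences.

**Theorem II.1 (Size versus accuracy).** *Let $0<\delta\le1$, and let the positive integers $n,m,s$ satisfy $n\le m<s\le2^{\delta^2n/200}$. With probability at least $1-1/m$,*

$$
c\,\delta^{1/2}m^{-\delta}\left(\frac{m\log m}{\log s}\right)^{1/4}\le\lambda_{\rm size}(s)\le C\delta^{-1/4}m^{\delta}\left(\frac{m\log m}{\log s}\right)^{1/4}.
$$

The proof is in Appendix D. Taking $\delta=(\alpha-1)/(16\alpha)$ and the largest allowed $s$ gives the following consequence.

**Corollary II.1 (Good certificates are exponentially large).** *Fix $\alpha>1$ and let $m=\lceil n^\alpha\rceil$. There is $c_\alpha>0$ such that, for large $n$ and with probability at least $1-1/m$, every certificate of $H\succeq-n^{(\alpha-1)/8}I$ has size at least $2^{c_\alpha n}$.*

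Three features of these statements deserve comment.

- **The basis is arbitrary.** The lower bound covers all sets of $s$ Pauli strings at once. These include low-weight strings, products of terms, and sets found by an instance-dependent search.

- **The exponential scale is optimal.** The single square $F=(H-\lambda_{\min}(H)I)^{1/2}$ certifies the exact ground energy and has size at most $4^n$.

- **The hard instances are the quantumly easy ones.** At fixed accuracy, the state preparation theorem of [1] takes $m=\Theta(n^5)$. For those instances, certificates of size $2^{o(n)}$ miss the ground energy by a factor of at least $n^{1-o(1)}$.

For the hierarchy generated by the terms of $H$, the estimate is sharper.

**Theorem II.2 (Level versus accuracy).** *Suppose that $m\ge4$ and $d\ge1$ satisfy $d\log m\le m/2$ and $d\log^2m\le n/4$. With probability at least $1-2m^{-2d}$,*

$$
c\left(\frac{m}{d\log m}\right)^{1/4}\le\lambda_{\rm level}(d)\le C\left(\frac{m\log m}{d}\right)^{1/4}.
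$$

This theorem is also proved in Appendix D. The main limitation of both results is that they concern identities of the form (1), measured in the Pauli basis. They need no complexity assumption, but they do not exclude other proof systems.

## III. Proof ideas

Short products of the $\sigma_j$ typically obey no relations beyond their commutation signs. We therefore work in the quasi-Clifford algebra, as in [5].

For $i\ne j$, define $S_{ij}=\pm1$ by $\sigma_i\sigma_j=S_{ij}\sigma_j\sigma_i$, and put $S_{ii}=0$. Let $\mathcal A$ be the complex algebra with self-adjoint generators satisfying

$$
g_j^2=1,\qquad g_ig_j=S_{ij}g_jg_i\quad(i\neq j).
$$

The ordered products $g_A$, for $A\subseteq[m]$, form a basis. Let $\tau(f)$ be the coefficient of $1$ in $f$. This is the normalized trace of multiplication by $f$, and the basis is orthonormal for $\langle f,f'\rangle:=\tau(f^\dagger f')$. Write $\mathcal A_h$ for the span of the $g_A$ of degree $|A|=h$, and define $\mathcal A_{\le h}$ and $\mathcal A_{\ge h}$ similarly. Put

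$$
X:=g_1+\dots+g_m.
$$

The representation $\pi(g_j):=-r_j\sigma_j$ sends $X$ to $-\sqrt m\,H$.

A *level-$d$ pseudo-state* is a self-adjoint $\rho\in\mathcal A$ such that

$$
\tau(\rho)=1\quad\text{and}\quad\tau(f^\dagger f\rho)\ge0\quad\text{for all }f\in\mathcal A_{\le d}.
$$

To obstruct certificates, we need a pseudo-state with $\tau(X\rho)\gg\sqrt m$. We build it from the formal power series

$$
G(x):=\big(a(x)-xX\big)^{-1}=\sum_{k\ge0}x^kG^{(k)},\qquad a(x)=1+\sum_{k\ge1}\kappa_kx^k, \tag{2}
$$

where the real numbers $\kappa_k$ are determined recursively by the condition $\tau(G(x))=1$. This condition is the defining equation of the $R$-transform, so the $\kappa_k$ are the free cumulants of $X$ [9]. For example, $\kappa_1=0$ and $\kappa_2=m$. The $G^{(k)}$ are real polynomials in $X$, known as free Appell polynomials [10].

For intuition, pretend that $X$ is exactly semicircular. Then $a(x)=1+mx^2$, and $G(x)$ is a multiple of the resolvent at the point $1/x+mx$. For $0<x<m^{-1/2}$, the series converges to a true state with $\tau(XG)=mx$. For larger $x$ it diverges. We will show that a truncation of (2) still passes all low-degree positivity tests when $x$ is nearly as large as $m^{-1/4}$.

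The reason is an exact factorization. Let $T$ be right multiplication by $X$. In the basis $(g_A)$, it is a real symmetric matrix of the form $T=U+U^{\mathsf T}$, where $U$ raises the degree by one. Let $T_{\ge h}$ be its compression to $\mathcal A_{\ge h}$, and define

$$
Q_h(x)=\sum_{k\ge0}x^kQ_h^{(k)}:=\text{the compression of }\big(a(x)-xT_{\ge h}\big)^{-1}\text{ to }\mathcal A_h.
$$

The coefficients are real symmetric matrices, with $Q_h^{(0)}=I$ and $Q_0(x)=1$. The Schur complement formula gives

$$
Q_h^{-1}=a-x^2U^{\mathsf T}Q_{h+1}U\quad\text{on }\mathcal A_h. \tag{3}
$$

With $Q:=\bigoplus_hQ_h$, this says that $a-xT=(I-xU^{\mathsf T}Q)\,Q^{-1}(I-xQU)$. Inverting yields

$$
(a-xT)^{-1}=(I-xQU)^{-1}\,Q\,(I-xU^{\mathsf T}Q)^{-1}. \tag{4}
$$

The outer factors can be enormous, but they are transposes of each other. Positivity thus reduces to showing that $Q$ stays close to the identity and controlling the truncation error.

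## IV. New estimates for random Pauli sums

The coefficient $Q_h^{(k)}$ contains terms with $k$ factors of $T$, so one might expect its norm to be of order $m^{k/2}$. Our main technical result shows that subtracting the cumulants reduces this to about $m^{k/4}$.

**Theorem IV.1 (Resolvent coefficients).** *Let $m\ge2$ and $1\le d\le K$ be integers with $m^{4K}\le4^n$. For a sufficiently large absolute constant $C_0\ge1$, put*

$$
\Lambda:=C_0\,m^{2d/K}\big(K(m+K)\big)^{1/4}.
$$

*With probability at least $1-m^{-2d}$,*

$$
\|Q_h^{(k)}\|\le\Lambda^k\quad\text{for all }0\le h\le d\text{ and }1\le k\le K. \tag{5}
$$

The proof occupies Appendices A and B. It expands a trace moment as a sum over closed walks on the hypercube. After cancellation and averaging, a surviving walk of length $L$ visits at most $L/4$ new coordinates. A separate estimate counts these walks.

**Theorem IV.2 (The pseudo-state).** *In the setting of Theorem IV.1, suppose that (5) holds. Then*

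$$
\rho:=\sum_{k=0}^Kx^kG^{(k)}\quad\text{with}\quad x:=\frac{m^{-4d/K}}{16\Lambda}
$$

*is a level-$d$ pseudo-state, and $\tau(X\rho)\ge\frac23\,xm$.*

Appendix C gives the proof.

### A. Related work

The closest earlier estimate is due to Ding, King, and Schuster [2, Eq. (12)]. They show that the $k$th free cumulant of $H$ is typically at most $(Ck/m)^{k/4}$, for $k$ up to a constant multiple of $\min\{n/\log n,\,m^{1/3}\}$. Theorem IV.1 is an operator-valued counterpart, since (3) gives $\kappa_{k+2}=\langle X,Q_1^{(k)}X\rangle$.

Several other ingredients have precedents. The pseudo-state is modeled on Haagerup's positive definite functions $x^{|w|}$ on free groups [11]. The factorization (4) plays the role of the approximate factorization in the planted clique lower bound of Barak et al. [12]. Lemma A.3 adapts the accounting of first and last appearances used for graph matrices [13]. The raising operators in Lemma B.1 obey twisted commutation relations of the kind studied by Bożejko and Speicher [14]. Our certificates use a Kikuchi matrix [15, 6], and the passage from level to size is a random restriction argument in the spirit of [16].

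### B. A further consequence

Our counting argument also removes the restriction $k=O(m^{1/3})$ from the cumulant bound of [2].

**Corollary IV.1.** *Let $4\le k\le\min\{m,\,n/\log m\}$ and $0<\gamma<1$. With probability at least $1-\gamma-2^{-n}$, the $k$th free cumulant of the spectral distribution of $H$ has absolute value at most $\gamma^{-1/2}(Ck/m)^{k/4}$.*

The proof is at the end of Appendix B.

## V. Comments on certification and quantum advantage

**1. Estimation and certification respond differently to the same structure.** The classical algorithms of [2] work because the free cumulants decay quickly. The operator version of that decay lets us push the resolvent expansion far past its radius of convergence, and this produces the pseudo-state that defeats SOS.

**2. Are there other certificates?** We do not know an efficient algorithm, classical or quantum, that gives a valid lower bound on every instance and a constant bound on most instances when $m=\lceil n^\alpha\rceil$ and $\alpha>2$. Squares with short descriptions but exponentially many Pauli terms fall outside our lower bound. The difficulty with them is verifying the identity (1).

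**3. The role of locality.** The quartic SYK model is certified within a constant factor at constant degree [5], although it too is strongly noncommuting. It would be interesting to locate the transition to our behavior as the weight of the terms grows. Our proof uses the near independence of the commutation signs, which fails for few-body terms.

---

The appendices first establish the word expansion (Appendix A) and the norm estimate (Appendix B). They then verify positivity (Appendix C) and deduce the main theorems (Appendix D).

## Appendix A: Expansion in words

For a word $w=w_1\cdots w_k$ over the alphabet $[m]$, write $g_w:=g_{w_1}\cdots g_{w_k}$. Given a set $A\subseteq[m]$, the word defines a walk

$$
u_0:=A,\qquad u_t:=u_{t-1}\triangle\{w_t\},
$$

and $g_Ag_w=\pm g_{u_k}$.

Call $w$ *even* if each letter occurs an even number of times. For $i\ne j$, let $\mathrm{inv}_{ij}(w)$ count the pairs of positions in which an $i$ precedes a $j$. If $w$ is even, then $\mathrm{inv}_{ij}$ and $\mathrm{inv}_{ji}$ have the same parity, and sorting the letters gives the scalar

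$$
g_w=\prod_{i<j}S_{ij}^{\mathrm{inv}_{ij}(w)}. \tag{6}
$$

Call $w$ *flat* if it is even and every $\mathrm{inv}_{ij}(w)$ is even. Flat words have $g_w=1$. For any other even word,

$$
|\mathbb E\,g_w|\le4^{-n}. \tag{7}
$$

To see this, choose $i$ for which $N_i:=\{j:\mathrm{inv}_{ij}(w)\text{ is odd}\}$ is nonempty. Averaging (6) over $\sigma_i$ gives zero unless $\prod_{j\in N_i}\sigma_j$ is a scalar. That event has probability $4^{-n}$.

### 1. Parsings and cancellation

A *parsing* cuts a word into consecutive pieces. Each piece is either a single letter, called a *step*, or a nonempty even word, called a *loop*. A step has weight $1$, a loop $y$ has weight $-\kappa(y)$, and the weight of a parsing is the product over its pieces.

The numbers $\kappa(y)$ are defined by induction on length: $\kappa(y)$ is the total weight of the parsings of $y$ with at least two pieces. For example, $\kappa(ii)=1$. Let $c(w)$ be the total weight of all parsings of $w$. By construction,

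$$
c(w)=0\quad\text{for every nonempty even word }w. \tag{8}
$$

Given $A$ and $h$, call a parsing *admissible* if $|u_t|\ge h$ whenever $t$ is an endpoint of a piece. Let $c_h(A,w)$ be the total weight of the admissible parsings.

**Lemma A.1 (Expansion).** *We have $\kappa_k=\sum_w\kappa(w)g_w$, summed over even words of length $k$. For $|A|=h$,*

$$
Q_h^{(k)}g_A=\sum_{w:\ |w|=k,\ |u_k|=h}c_h(A,w)\,g_Ag_w. \tag{9}
$$

*Moreover, $|\kappa(w)|\le6^{|w|}$ and $|c_h(A,w)|\le6^{|w|}$.*

*Proof.* Consider the scalar series $\tilde a:=1+\sum_w\kappa(w)x^{|w|}g_w$, summed over nonempty even words. Then

$$
(\tilde a-xX)^{-1}=\sum_{r\ge0}\big(xX-(\tilde a-1)\big)^r=\sum_wc(w)\,x^{|w|}g_w,
$$

because each factor contributes a step or a loop. Only even words have nonzero trace, so this series has trace $1$ by (8). Hence $\tilde a=a$.

Expand $(a-xT_{\ge h})^{-1}g_A$ in the same way. The compression deletes exactly the parsings in which a step lands below degree $h$. This proves (9).

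For the bounds, set $\gamma_1:=1$. For $k\ge2$, let $\gamma_k$ be the sum of $\gamma_{k_1}\cdots\gamma_{k_r}$ over the compositions of $k$ into $r\ge2$ parts. By induction, $|\kappa(w)|\le\gamma_{|w|}$, and the parsings of a word of length $k\ge1$ have total absolute weight at most $2\gamma_k$. The partial sums $y_k:=\sum_{i\le k}\gamma_i6^{-i}$ satisfy

$$
y_{k+1}\le\frac16+\frac{y_k^2}{1-y_k}.
$$

Thus $y_k\le1/4$ for all $k$, and so $2\gamma_k\le6^k$. ∎

**Lemma A.2 (Cancellation).** *Let $w=w'\,i\,y\,i\,w''$, where $y$ is even (possibly empty) and the letter $i$ does not occur in $w'$, $y$, or $w''$.*

*(a) If $w$ is even and $w\ne ii$, then $\kappa(w)=0$.*

*(b) If $i\notin A$, and $|u_t|\ge h$ at every time $t$ with $i\in u_t$, then $c_h(A,w)=0$.*

*Proof.* We prove (a) by induction on length. Consider the parsings of $w$ that have at least two pieces and nonzero weight. A loop containing one $i$ contains both, so by induction it equals $ii$. There are two cases.

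If $y$ is empty, exchanging the two steps $i,i$ with the loop $ii$ is a sign-reversing involution on these parsings. If $y$ is nonempty, both copies of $i$ are steps, and summing over the parsings of $y$ produces the factor $c(y)=0$. In either case the total weight vanishes.

For (b), apply the same argument to the admissible parsings, using (a) to identify the loops that contain $i$. By hypothesis, admissibility imposes no condition between the two copies of $i$. ∎

### 2. Surviving words have few letters

**Lemma A.3.** *Let $w=w^1\cdots w^q$ be a flat word of length $L=qk$, divided into blocks of length $k$. Consider its walk from a set $A$ with $|A|=h$. Suppose that*

$$
|u_{jk}|=h\quad\text{and}\quad c_h(u_{(j-1)k},w^j)\ne0\qquad\text{for }j=1,\dots,q.
$$

*Then $w$ contains at most $L/4$ distinct letters outside $A$.*

*Proof.* A *stay* of a letter $j$ is a maximal interval of times $t\in\{0,\dots,L\}$ with $j\in u_t$. The walk is closed, so it has $h+L/2$ stays in total.

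Let $v$ be the number of distinct letters of $w$ outside $A$. The terms *first stay* and *last stay* will refer only to these letters. There are $v$ stays of each kind, and none contains time $0$ or time $L$.

**Step I: Checkpoints.** Choose an admissible parsing of nonzero weight for each block, and concatenate these parsings. A *checkpoint* is an interval of one of two types:

- one of the single times $k,2k,\dots,L-k$;
- the time interval of a loop of the parsing during which $|u_t|<h$ at some time.

List the checkpoints as $[b_1,e_1],\dots,[b_R,e_R]$ with $e_r\le b_{r+1}$. Put $e_0:=0$ and $b_{R+1}:=L$.

Every checkpoint satisfies $u_{b_r}=u_{e_r}$ and contains a time with $|u_t|\le h$. So if $\nu(I)$ denotes the number of checkpoints contained in the stay $I$, then

$$
\sum_I\nu(I)\le Rh. \tag{10}
$$

We claim that $\nu(I)\ge1$ whenever $I$ is both a first and a last stay. In that case its letter $i$ occurs exactly twice, and flatness forces the word between the two occurrences to be even. If the occurrences lie in different blocks, then $I$ contains a checkpoint of the first type.

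If they lie in the same block, Lemma A.2(b) gives a time $t\in I$ with $|u_t|<h$. By admissibility, $t$ is interior to a loop, and this loop is a checkpoint. It is not the loop $ii$, whose interior is higher than its endpoints. By Lemma A.2(a), it therefore does not contain the letter $i$, and so it lies within $I$. This proves the claim.

**Step II: A distinguished time between consecutive checkpoints.** Fix $r\in\{0,\dots,R\}$. Call a last stay *expiring* if it ends before time $b_{r+1}$. Let $t_r$ be the earliest time in $[e_r,b_{r+1}]$ that belongs to no expiring stay. Such a time exists, because $b_{r+1}$ qualifies. It has three properties.

*(i) If a last stay contains $t_r$, then $r<R$ and the stay contains checkpoint $r+1$.*

The stay is not expiring, so it contains $b_{r+1}$, which rules out $r=R$. Its letter belongs to $u_{e_{r+1}}=u_{b_{r+1}}$ and has no later stay. Hence the stay also contains $e_{r+1}$.

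*(ii) If a first stay contains $t_r$, then $r>0$ and the stay contains checkpoint $r$.*

By the reasoning in (i) with time reversed, it suffices to show that the stay contains $e_r$. Suppose instead that it begins at a time $t>e_r$, and let $i=w_t$ be its letter. Position $t$ is then the only occurrence of $i$ up to position $t_r$.

By the minimality of $t_r$, the time $t-1$ belongs to an expiring stay of some letter $j\ne i$. That stay does not contain $t_r$. Thus exactly one occurrence of $j$ follows position $t$, and it comes no later than position $t_r$. This gives $\mathrm{inv}_{ij}(w)=1$, which contradicts flatness.

*(iii) We have $|u_{t_r}|\ge h$.*

Otherwise $t_r$ is interior to a loop $[t',t'']$ of the parsing. Since $e_r$ is an endpoint of a piece, we have $e_r\le t'<t_r$. So $t'$ belongs to an expiring stay. This is a last stay and $u_{t'}=u_{t''}$, so it contains all of $[t',t'']$. In particular it contains $t_r$, a contradiction.

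**Step III: Counting.** Let $\mu(I)$ be the number of indices $r$ with $t_r\in I$. Every stay satisfies

$$
\mu(I)\le\nu(I)+1-\mathbf 1\{I\text{ is first}\}-\mathbf 1\{I\text{ is last}\}. \tag{11}
$$

When $\mu(I)=0$, this follows from the claim in Step I. When $\mu(I)\ge1$, the stay contains the $\mu(I)-1$ checkpoints between its distinguished times. By (i) and (ii), it contains one more on the right if it is last, and one more on the left if it is first.

Now sum (11) over all stays, using (iii) and (10):

$$
(R+1)h\le\sum_I\mu(I)\le Rh+\Big(h+\frac L2\Big)-2v.
$$

Therefore $v\le L/4$. ∎

## Appendix B: The norm estimate

### 1. Counting flat words

Bounding the number of ways to arrange the letters by $\ell^\ell$ would give the wrong dependence on the level. The next lemma uses flatness to save a factor of about $\ell^{\ell/2}$.

**Lemma B.1.** *For even $\ell\ge2$ and $v\ge0$, the number of flat words of length $\ell$ over $[m]$ with at most $v$ distinct letters is at most*

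$$
C^\ell\,\ell^{\ell/2}\,(1+m/\ell)^v.
$$

*Proof.* Let $W_\ell$ be the number of flat words of length $\ell$ over $[\ell]$. It suffices to prove that

$$
W_\ell\le C^\ell\ell^{\ell/2}. \tag{12}
$$

This settles the case $m\le\ell$ directly. When $m>\ell$, a uniform $\ell$-element subset of $[m]$ contains a given set of $v'\le\min\{v,\ell\}$ letters with probability

$$
\binom{\ell}{v'}\Big/\binom m{v'}\ge\Big(\frac{\ell}{em}\Big)^{v'}\ge e^{-\ell}\Big(\frac\ell m\Big)^v.
$$

Averaging over the subset then gives the lemma.

For this proof only, form $\mathcal A$ from $\ell$ generators with *independent* uniform signs $S_{ij}$, $i<j$. By (6), $W_\ell=\mathbb E\,\tau(X^\ell)$. Put $\beta:=\sqrt\ell$ and

$$
Z_j:=\mathbb E\,\tau\big(e^{\beta(g_1+\dots+g_j)}\big).
$$

We bound $Z_j$ by adding one generator at a time. Fix $j$, write $Y:=g_1+\dots+g_{j-1}$ and $g:=g_j$, and let $S'$ be the sign matrix of the first $j-1$ generators.

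**Step I: Few eigenvalues of $Y$ are large.** Work in the algebra of the first $j-1$ generators. Define $D_ig_A:=g_Ag_i$ if $i\in A$, and $D_ig_A:=0$ otherwise. Right multiplication by $Y$ is $V+V^{\mathsf T}$, where $V:=\sum_iD_i^{\mathsf T}$.

For $i\neq i'$, we have $D_iD_{i'}^{\mathsf T}=S_{ii'}D_{i'}^{\mathsf T}D_i$. Also $\sum_iD_i^{\mathsf T}D_i=h$ in degree $h$. So for $f$ of degree $h$,

$$
\|Vf\|^2=\sum_i\|D_i^{\mathsf T}f\|^2+\sum_{i,i'}S_{ii'}\langle D_{i'}f,D_if\rangle\le(\ell+h\|S'\|)\|f\|^2.
$$

Take $p:=\lceil\beta/2\rceil$. The expansion of $\tau(Y^{2p})=\langle1,(V+V^{\mathsf T})^{2p}1\rangle$ has $4^p$ terms. Each nonzero term involves $V$ only on degrees at most $p-1\le\beta$. Hence

$$
\tau(Y^{2p})\le4^p(\ell+\beta\|S'\|)^p.
$$

Let $P$ be the spectral projection of $Y$ onto $(E,\infty)$, where $E:=2e\sqrt{\ell+\beta\|S'\|}$. Markov's inequality gives $\tau(P)\le e^{-2p}\le e^{-\beta}$.

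**Step II: A single update.** Write $P^\perp:=1-P$. Since $\|g\|=1$, we have $PgP^\perp+P^\perp gP\preceq\beta^{-1}P+\beta P^\perp$. Therefore

$$
Y+g\preceq(PY+PgP+\beta^{-1}P)+(E+1+\beta)P^\perp.
$$

Use the monotonicity of the trace exponential, followed by the Golden–Thompson inequality on the range of $P$:

$$
\tau\big(e^{\beta(Y+g)}\big)\le e\cdot\tau\big(Pe^{\beta Y}e^{\beta PgP}\big)+e^{\beta E+\beta+\ell}.
$$

Terms of odd degree in $g$ have zero trace, and $\cosh(\beta z)\le1+e^\beta z^2$ for $|z|\le1$. Thus

$$
\tau\big(Pe^{\beta Y}e^{\beta PgP}\big)\le\tau\big(Pe^{\beta Y}\big)+e^\beta\,\tau\big(Pe^{\beta Y}gPg\big).
$$

For $A\subseteq[j-1]$, conjugation by $g$ multiplies $g_A$ by $\prod_{i\in A}S_{ij}$. So averaging over the signs $(S_{ij})_{i<j}$ replaces $gPg$ by the scalar $\tau(P)\le e^{-\beta}$. We obtain

$$
Z_j\le2e\,Z_{j-1}+e^{2\ell}\,\mathbb E\,e^{\beta E}. \tag{13}
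$$

**Step III: Solving the recursion.** Note that $\beta E\le2e(\ell+\beta\|S\|)$. The unit sphere of $\mathbb R^\ell$ has a $\frac14$-net with at most $9^\ell$ points, and $\|S\|\le2\max_y|y^{\mathsf T}Sy|$ over this net. For a unit vector $y$ and real $t$,

$$
\mathbb E\,e^{t\,y^{\mathsf T}Sy}=\prod_{i<i'}\cosh(2ty_iy_{i'})\le e^{t^2}.
$$

Taking $t=\pm4e\beta$ shows that $\mathbb E\,e^{\beta E}\le C^\ell$. Since $Z_0=1$, the recursion (13) gives $Z_\ell\le C^\ell$.

The odd moments of $X$ vanish, so $\beta^\ell W_\ell/\ell!\le Z_\ell$. This proves (12). ∎

### 2. Trace moments

*Proof of Theorem IV.1.* Fix $h\le d$ and $1\le k\le K$. Put $q:=2\lceil K/k\rceil$ and $L:=qk$, so that $2K\le L\le4K$. By (9),

$$
\operatorname{Tr}\big(Q_h^{(k)}\big)^q=\sum_{|A|=h}\ \sum_{w=w^1\cdots w^q}g_w\prod_{j=1}^qc_h(u_{(j-1)k},w^j).
$$

The inner sum runs over even words whose walks satisfy $|u_{jk}|=h$ for every $j$. Each product has absolute value at most $6^L$.

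Fix $A$. By (7), the sum of $|\mathbb E\,g_w|$ over non-flat words is at most $m^L4^{-n}\le1$. By Lemma A.3, a flat word with a nonzero product has at most $L/4+h$ distinct letters. Lemma B.1 now gives

$$
\mathbb E\operatorname{Tr}\big(Q_h^{(k)}\big)^q\le m^h6^L\Big[C^LL^{L/2}(1+m/L)^{L/4+h}+1\Big]\le m^{2d}\Big[C_1\big(K(m+K)\big)^{1/4}\Big]^L
$$

for an absolute constant $C_1\ge1$. The second inequality uses $1+m/L\le m$ and $L\le4K$.

Take $C_0\ge4C_1$. The matrix is symmetric and $q$ is even, so Markov's inequality yields

$$
\Pr\big(\|Q_h^{(k)}\|>\Lambda^k\big)\le m^{2d}\big(4m^{2d/K}\big)^{-L}\le m^{-2d}\,16^{-K}.
$$

There are at most $K(K+1)\le16^K$ pairs $(h,k)$, and a union bound finishes the proof. ∎

*Proof of Corollary IV.1.* By Lemma A.1, $\kappa_k^2=\sum_{w,w'}\kappa(w)\kappa(w')g_{ww'}$, summed over even words of length $k$. Suppose that $ww'$ is flat and that some letter occurs in it exactly twice. Both occurrences lie in the same factor and enclose an even word, so the coefficient vanishes by Lemma A.2(a).

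The remaining flat words have at most $k/2$ distinct letters. Lemma B.1 and (7) therefore give $\mathbb E\,\kappa_k^2\le(Ckm)^{k/2}$.

Except with probability $m^k4^{-n}\le2^{-n}$, no nonempty product of at most $k$ distinct terms $\sigma_j$ is a scalar. On this event, $H$ and $-X/\sqrt m$ have the same first $k$ moments, and hence the same $k$th free cumulant. Markov's inequality completes the proof. ∎

## Appendix C: Positivity of the pseudo-state

*Proof of Theorem IV.2.* The element $\rho$ is a real polynomial in $X$, so it is self-adjoint. The identity $\tau(G)=1$ gives $\tau(\rho)=1$.

Let $M_\rho$ be the compression to $\mathcal A_{\le d}$ of right multiplication by $\rho$. Since $\tau(f^\dagger f\rho)=\langle f,M_\rho f\rangle$, we must show that $M_\rho\succeq0$.

**Step I: A positive comparison matrix.** Let $\hat U$ be the compression of $U$ to $\mathcal A_{\le d}$. For complex $z$, define

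$$
\hat Q(z):=\bigoplus_{h\le d}\sum_{k=0}^Kz^kQ_h^{(k)},\qquad N(z):=I-z\hat Q(z)\hat U,\qquad\hat G(z):=N(z)^{-1}\hat Q(z)\big(N(z)^{-1}\big)^{\mathsf T}.
$$

These are matrix polynomials, because $(\hat Q\hat U)^{d+1}=0$.

The three factors in (4) are block lower triangular, block diagonal, and block upper triangular. So their product may be compressed to $\mathcal A_{\le d}$ factor by factor. It follows that $M_\rho$ is the degree-$K$ Taylor polynomial of $\hat G$, evaluated at $x$.

Suppose that $|z|\le z_0:=1/(4\Lambda)$. Then (5) gives $\|\hat Q(z)-I\|\le1/3$. Since $\|\hat U\|\le m$ and $\Lambda\ge1$, we also have $\|z\hat Q(z)\hat U\|\le m/3$. Consequently,

$$
\|N(z)\|\le m,\qquad\|N(z)^{-1}\|\le\sum_{r=0}^d(m/3)^r\le m^d,\qquad\|\hat G(z)\|\le\tfrac43m^{2d}.
$$

At the real point $x\le z_0$, all these matrices are real, and $\hat Q(x)\succeq\frac23I$. Hence

$$
\hat G(x)\succeq\tfrac23\,m^{-2}I. \tag{14}
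$$

**Step II: The truncation error.** Write $x=\theta z_0$, where $\theta=m^{-4d/K}/4$. Cauchy's estimates on the circle $|z|=z_0$ give

$$
\|M_\rho-\hat G(x)\|\le\tfrac43m^{2d}\sum_{k>K}\theta^k\le\tfrac49m^{-2d}.
$$

Together with (14), this shows that $M_\rho\succeq0$.

**Step III: The energy.** Apply (4) to the vector $1\in\mathcal A_0$. Since $Q_0=1$ and $U1=X$, the degree-one component of $G$ is $xQ_1X$. Thus $\tau(XG)=x\langle X,Q_1X\rangle$ as formal series. Truncating, and using $\langle X,X\rangle=m$, we find

$$
\tau(X\rho)=x\sum_{k=0}^{K-1}x^k\langle X,Q_1^{(k)}X\rangle\ge xm\Big(1-\sum_{k\ge1}4^{-k}\Big)=\tfrac23\,xm.\qquad∎
$$

## Appendix D: Bounds for certificates

### 1. Constructing certificates

**Lemma D.1.** *Suppose that $1\le d\le m/2$ and $\|Q_d^{(2)}\|\le\Lambda^2$. Then $H$ has a certificate of level $d$ and size at most $(m+1)^d$ with*

$$
\lambda\le\sqrt{3+2\Lambda^2/d}.
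$$

*Proof.* On $\mathcal A_d$, put $M:=U^{\mathsf T}U-(m-d)I$. By (3), $M=Q_d^{(2)}+dI$, so $\|M\|\le\Lambda^2+d$.

Define a linear map $\Psi$ from operators on $\mathcal A_d$ to $\mathcal A$ by $\Psi(|f\rangle\langle f'|):=f'^\dagger f$. It sends positive semidefinite operators to sums of squares of elements of $\mathcal A_d$, and $\Psi(I)=\binom md$.

We have $U^{\mathsf T}U=\sum_{|B|=d+1}|f_B\rangle\langle f_B|$, where $f_B:=g_B\sum_{j\in B}g_j$. Therefore

$$
\Psi(U^{\mathsf T}U)=\sum_{|B|=d+1}\Big(\sum_{j\in B}g_j\Big)^2=(m-d)\binom md+\binom{m-2}{d-1}(X^2-m).
$$

Applying $\Psi$ to $\|M\|I-M\succeq0$ shows that $\xi^2-X^2$ is a sum of squares of elements of $\mathcal A_d$, where $\xi>0$ is given by

$$
\xi^2:=m+\frac{m(m-1)}{d(m-d)}\|M\|\le m\Big(3+\frac{2\Lambda^2}d\Big).
$$

Finally, $2\xi(\xi-X)=(\xi-X)^2+(\xi^2-X^2)$. Applying $\pi$ gives a level-$d$ certificate with $\lambda=\xi/\sqrt m$. The size bound holds because $[m]$ has at most $(m+1)^d$ subsets with at most $d$ elements. ∎

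### 2. The level bound

Let $\mathcal E_d$ be the event that no nonempty product of at most $4d$ distinct terms $\sigma_j$ is a scalar. A union bound gives

$$
\Pr(\mathcal E_d^c)\le m^{4d}4^{-n}. \tag{15}
$$

On $\mathcal E_d$, the matrices $\pi(g_A)$ with $|A|\le2d$ are multiples of distinct Pauli strings. In particular, $\pi$ is injective on $\mathcal A_{\le2d}$.

*Proof of Theorem II.2.* Take $K:=\lceil d\log m\rceil$. The hypotheses give

$$
2d\le K\le2d\log m\le m,\qquad m^{4K}\le4^n,\qquad m^{d/K}\le2.
$$

By Theorem IV.1 and (15), both (5) and $\mathcal E_d$ hold with probability at least $1-2m^{-2d}$. Here $\Lambda\le C(md\log m)^{1/4}$, so Lemma D.1 gives the upper bound.

By injectivity, any level-$d$ certificate lifts to an identity $\lambda-X/\sqrt m=\sum_af_a^\dagger f_a$ with $f_a\in\mathcal A_{\le d}$. Pairing this identity with the pseudo-state of Theorem IV.2 gives

$$
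\lambda\ge\tfrac23\,x\sqrt m\ge c\,(m/K)^{1/4}.
$$

This is the lower bound. ∎

### 3. The size bound

A certificate with few Pauli strings may still contain long products of terms. We remove their effect by building the pseudo-state on a random subset of the terms.

*Proof of Theorem II.1.* Write $t:=\log s/\log m>1$. The hypotheses force $m\ge n\ge200$.

**Step I: The upper bound.** Take $d:=\lfloor\log s/\log(m+1)\rfloor$ and $K:=\lceil2d/\delta\rceil$. Then $t/4\le d\le t$ and $2d\le K\le3d/\delta$. The upper limit on $s$ implies that $K\le m$ and $m^{4K}\le4^n$.

Except with probability $m^{-2}$, the estimate (5) holds with $\Lambda\le Cm^\delta(md/\delta)^{1/4}$. Lemma D.1 then gives a certificate of size at most $s$ with

$$
\lambda\le C\delta^{-1/4}m^\delta(m/t)^{1/4}.
$$

**Step II: Pseudo-states on most subsets.** For the lower bound, choose new parameters

$$
d:=\lceil4t/\delta\rceil,\qquad K:=\lceil12d/\delta\rceil\le65t/\delta^2,\qquad m':=\lfloor m^{1-\delta/2}\rfloor.
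$$

Again $K\le m$. Also $4K\log m\le1.3\,n$, so $m^{4K}\le4^n$.

For an $m'$-element set $J\subseteq[m]$, put $X_J:=\sum_{j\in J}g_j$. Call $J$ *good* if (5) holds for the family $(\sigma_j)_{j\in J}$, with $m'$ in place of $m$. For a good set, Theorem IV.2 provides a level-$d$ pseudo-state $\rho_J$ on the algebra generated by $(g_j)_{j\in J}$. Since $6d/K\le\delta/2$, it satisfies

$$
\frac{\tau(X_J\rho_J)}{\sqrt m}\ge\frac{c\,m'\,m^{-\delta/2}}{\sqrt m\,(Km)^{1/4}}\ge c\,\delta^{1/2}m^{-\delta}(m/t)^{1/4}. \tag{16}
$$

Each fixed $J$ fails to be good with probability at most $m'^{-2d}\le m^{-2}$, because $m'\ge m^{1/4}$ and $d\ge4$. By Markov's inequality, at least half of all sets $J$ are good, except with probability $2m^{-2}$. By (15), $\mathcal E_d$ holds except with probability $m^{-2}$.

Fix an instance with both properties. The rest of the argument applies to every certificate for this instance.

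**Step III: Choosing the subset.** Consider a certificate (1) supported on a set $\mathcal B$ of at most $s$ Pauli strings. Say that a pair $\{b,b'\}\subseteq\mathcal B$ *obstructs* $J$ if

$$
bb'\propto\pi(g_A)\quad\text{for some }A\subseteq J\text{ with }d<|A|\le2d.
$$

On $\mathcal E_d$, each pair has at most one candidate set $A\subseteq[m]$. So it obstructs a uniformly random $J$ with probability at most

$$
(m'/m)^d\le m^{-\delta d/2}\le s^{-2}.
$$

There are fewer than $s^2/2$ pairs. Hence some good set $J$ is obstructed by no pair, and we fix such a set.

Write $b\sim b'$ if $bb'\propto\pi(g_A)$ for some $A\subseteq J$ with $|A|\le2d$. Since no pair obstructs $J$, any such $A$ has $|A|\le d$. The relation is therefore transitive, and it is an equivalence relation on $\mathcal B$.

**Step IV: Testing the certificate.** Define a linear functional $\phi$ on matrices by

$$
\phi\big(\pi(g_A)\big):=\tau(g_A\rho_J)\quad\text{for }A\subseteq J,\ |A|\le2d,
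$$

and set $\phi=0$ on every Pauli string not proportional to one of these matrices. The event $\mathcal E_d$ makes $\phi$ well defined and ensures that $\phi(\sigma_j)=0$ for $j\notin J$. Thus

$$
\phi(I)=1\quad\text{and}\quad\phi(H)=-\tau(X_J\rho_J)/\sqrt m.
$$

Let $F$ be in the span of $\mathcal B$. Choose a representative $b_i$ of each equivalence class, and split $F$ by classes as $F=\sum_ib_i\pi(f_i)$. Each $f_i$ has degree at most $d$ in the generators indexed by $J$. By the definition of $\sim$, the functional $\phi$ vanishes on products of strings from different classes. Therefore

$$
\phi(F^\dagger F)=\sum_i\tau(f_i^\dagger f_i\,\rho_J)\ge0.
$$

Applying $\phi$ to (1) gives $\lambda\ge\tau(X_J\rho_J)/\sqrt m$, and (16) yields the lower bound. The total failure probability in Steps I and II is at most $4m^{-2}\le1/m$. ∎
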